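# Parallel Transport Unfolding of Functional Data with an Overestimated Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* Functional parallel transport unfolding estimates geodesic distances using a chosen number $p$ of local principal components. Its theory takes $p$ to be the intrinsic dimension $d$, and we ask what it estimates when $p>d$. For a smooth manifold, under a nondegeneracy condition and sufficiently small smoothing errors, we identify the limit and show that the estimator is inconsistent. For nearby points, the limit switches from one side of the $L^2$ distance to the other as $p$ reaches the dimensions of successive osculating spaces. When $d=1$, this alternation holds on every arc satisfying an explicit curvature bound. It follows from an extension of Schur's bow lemma to all dimensions, in which the direction of the inequality depends on parity. For time shifts of a smooth periodic template with infinitely many harmonics, the squared limit is a Gauss quadrature. It tends to the squared $L^2$ distance for all shifts as $p\to\infty$ if and only if an associated moment problem is determinate. Finally, for small smoothing errors, weighting the alignment by the local eigenvalues restores consistency along unique interior shortest paths, simultaneously for all $p\ge d$.

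*Key words and phrases:* Bow lemma, geodesic distance, intrinsic dimension, manifold learning, moment problem, phase variation.

## 1. Introduction

Random curves with phase variation often lie on a curved, low-dimensional subset of a function space, where geodesic distance is a more useful measure of proximity than $L^2$ distance (Chen and Müller (2012)). Isomap estimates it by adding edge lengths along a shortest path in a neighborhood graph (Tenenbaum, de Silva and Langford (2000)). Parallel transport unfolding (Budninskiy et al. (2019)) adds the edges as vectors, after moving them into a common tangent space with the alignment of Singer and Wu (2012). Tan, Zang and Yin (2024) developed a version for noisy curves, functional parallel transport unfolding (FPTU), and applied it to clustering.

FPTU needs a dimension before it can compute any distance. The error bounds of Budninskiy et al. (2019) and Tan, Zang and Yin (2024) assume that this working dimension $p$ equals the true dimension $d$. The latter authors observe that estimating $d$ can degrade the results, and they try values from two to eight on real data. They also note that unfolding $p$ principal component scores with working dimension $p$ returns their Euclidean distances. One might therefore expect that raising $p$ moves the estimate steadily from the geodesic distance down to the $L^2$ distance.

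We show that this expectation fails in two ways when the smoothing errors are small and the local eigenspaces are nondegenerate. First, the large-sample limit $D_p$ overshoots. On an arc of a one-dimensional manifold satisfying a total curvature bound,

$$D_2<D_4<\cdots\le L^2\text{ distance}\le\cdots<D_3<D_1=\text{geodesic distance}.$$

One superfluous component is thus worse than ignoring the manifold. A local form of this alternation holds for every $d$. Second, in a function space the oscillation need not die out. For shifts of a smooth peak with a flat baseline, there are arbitrarily small shifts at which $D_p$ has no limit as $p\to\infty$. We also give a modified alignment that is consistent, under a small-noise condition, for every $p\ge d$.

Several earlier results are related. The relation between local principal components and the Frenet frame of a curve is studied by Solis (2000) and Álvarez-Vizoso et al. (2019); our Lemma 2 is a sample version for any $d$. Malik et al. (2019) examine how the chosen rank affects a local Mahalanobis distance, which involves no transport. The case $p=2$ of our comparison theorem is the bow lemma of Schur (1921) and Schmidt (1925). The closest result we know for larger $p$ is due to Borcea and Streinu (2008), who characterize the extremal reaches of a finite hinged chain by the order in which its hinges meet the line through its ends. Our proof uses a continuous form of their idea, together with Schmidt's choice of a point where the curve runs parallel to its chord. The weighted alignment is the transport of Uhlmann (1986), which also underlies the Procrustes distance between covariance operators (Pigoli et al. (2014)). Our contribution there is its consistency for unfolding.

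Section 2 defines the estimators and their limit, and Section 3 gives the asymptotic results. Section 4 presents the comparison theorem. Section 5 treats phase variation and clustering, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Unfolding with a Working Dimension

### 2.1. Model and data

Let $H=L^2([0,1])$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $A^T$ for the adjoint of $A$. Let $\mathcal M\subset H$ be a compact, connected, embedded $C^\infty$ manifold of dimension $d$, with empty or smooth boundary and geodesic distance $d_g$. The curves $X_1,\dots,X_n$ are independent and identically distributed on $\mathcal M$. We have only estimates $\hat X_1,\dots,\hat X_n$, obtained, for example, by smoothing discrete noisy records.

### 2.2. Functional parallel transport unfolding

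Let $\mathcal N_i$ index the $K$ estimated curves nearest to $\hat X_i$. The graph $G$ joins $i$ and $j$ when $i\in\mathcal N_j$ and $j\in\mathcal N_i$, by an edge of length $\|\hat X_i-\hat X_j\|$. Let $\hat\Gamma_i$ be the empirical covariance operator of $\{\hat X_j:j\in\mathcal N_i\}$. Its first $p$ eigenfunctions form an isometry $\hat\Phi_i:\mathbb R^p\to H$, and the corresponding eigenvalues form a diagonal matrix $\hat\Lambda_i$. Adjacent frames are aligned by an orthogonal matrix

$$\hat R_{j,i}\in\operatorname*{argmin}_{R\in\mathcal O(p)}\|\hat\Phi_i-\hat\Phi_jR\|_{\rm F}.\tag{2.1}$$

Let $(i=i_0,\dots,i_m=j)$ be a shortest path in $G$, with the fewest edges in case of ties. Put $v_k=\hat\Phi_{i_k}^T(\hat X_{i_k}-\hat X_{i_{k-1}})$. The FPTU estimate $\hat d_p(i,j)$ is the average of

$$\Big\|\sum_{k=1}^m\hat R_{i_m,i_{m-1}}\cdots\hat R_{i_{k+1},i_k}v_k\Big\|\tag{2.2}$$

and the same quantity for the reversed path. In the rescaled version, each nonzero $v_k$ is first stretched to the length of its edge. Our results hold for both versions.

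### 2.3. Osculating development

At an interior point $x$, let $B_k(u)$ be the term of degree $k$ in the Taylor expansion of the exponential map $\exp_x(u)\in H$, for $u\in T_x\mathcal M$. The values of $B_1,\dots,B_r$ span the $r$th osculating space $T_x^r$, whose dimension is at most

$$N_r=\binom{d+r}{r}-1 .$$

Write $p\ge d$ uniquely as $p=N_r+q$, with $r\ge1$ and $0\le q<N_{r+1}-N_r$.

Let $U$ be uniform on the unit ball of $T_x\mathcal M$. Take the component of $B_{r+1}(U)$ orthogonal to $T_x^r$, and regress it on the polynomials in $U$ of degree at most $r$. Denote the covariance operator of the residual by $\Sigma(x)$. Let $P(x)$ be the orthogonal projection onto the span of $T_x^r$ and the first $q$ eigenfunctions of $\Sigma(x)$. Under Condition B below, $P$ is smooth and has rank $p$ on an open set $\mathcal U$.

Along a Lipschitz path $\gamma:[0,L]\to\mathcal U$, a *parallel frame* is a family of isometries $\Psi(u):\mathbb R^p\to H$ satisfying

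$$\Psi\Psi^T=P\circ\gamma,\qquad \Psi^T\Psi'=0 .$$

It is obtained from any initial frame by solving $\Psi'=(P\circ\gamma)'\Psi$. The *development* of $\gamma$ is the path $z$ in $\mathbb R^p$ with $z'=\Psi^T\gamma'$. Its *span* $\|z(L)-z(0)\|$ depends on neither the initial frame nor the parametrization.

Call a pair $(x,y)$ *admissible* if it is joined by a unique shortest path in $\mathcal M$ and this path lies in $\mathcal U$. We define $D_p(x,y)$ as the span of the development of that path.

### 2.4. Weighted unfolding

Criterion (2.1) gives an eigenfunction with negligible variance the same influence as a tangent direction. We therefore also consider

$$\hat R^{\rm w}_{j,i}\in\operatorname*{argmin}_{R\in\mathcal O(p)}\|\hat\Phi_i\hat\Lambda_i^{1/2}-\hat\Phi_j\hat\Lambda_j^{1/2}R\|_{\rm F},\tag{2.3}$$

which likewise requires one singular value decomposition per edge. Replacing (2.1) by (2.3), with nothing else changed, defines $\hat d^{\,\rm w}_p$.

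## 3. Theoretical Properties

Let $h=(K/n)^{1/d}$. The first group of conditions concerns the sampling.

**Condition A.**

(A1) The density $f_X$ of $X_i$ on $\mathcal M$ is positive and Lipschitz.

(A2) $h\to0$ and $Kh/\log n\to\infty$.

(A3) With probability tending to one, $\max_i\|\hat X_i-X_i\|\le\sigma$, for a deterministic $\sigma=o(h^{3/2})$.

The second group depends on $p=N_r+q$ and on an open subset $\mathcal U$ of the interior of $\mathcal M$.

**Condition B.**

(B1) $\dim T_x^r=N_r$ for all $x\in\mathcal U$.

(B2) If $q>0$, the $q$th eigenvalue of $\Sigma(x)$ is strictly larger than the next, for all $x\in\mathcal U$.

(B3) $\sigma=o(h^{s+1/2})$, where $s=r$ if $q=0$, and $s=r+1$ otherwise.

Condition (A2) includes the choice $K\asymp n^{2/(d+2)}$ of Tan, Zang and Yin (2024). Conditions (A3) and (B3) hold for error-free data. By Markov's inequality, they also hold for a smoother with mean integrated squared error $O(J^{-4/5})$, if the number $J$ of records per curve is a sufficiently high power of $n$. Conditions (B1) and (B2) ensure that the first $p$ local components have a limit. When $p=d$, Condition B adds nothing to Condition A.

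**Theorem 1.** *Fix $p\ge d$. Under Conditions A and B:*

*(I) For every compact set $\mathcal C$ of admissible pairs,*

$$\max_{(X_i,X_j)\in\mathcal C}|\hat d_p(i,j)-D_p(X_i,X_j)|\to0\quad\text{in probability}.$$

*(II) We have $D_d=d_g$ and $D_p\le d_g$. If $p>d$ and $x\in\mathcal U$, then $D_p(x,y)<d_g(x,y)$ for almost every $y$ such that $(x,y)$ is admissible.*

*(III) Let $\gamma$ be a unit-speed geodesic starting at $x\in\mathcal U$, and let $y=\gamma(L)$. As $L\to0$,*

$$D_p(x,y)^2-\|x-y\|^2=(-1)^{r+1}\frac{2\,\|\{I-P(x)\}\gamma^{(r+1)}(0)\|^2}{(2r+2)!}\,L^{2r+2}+O(L^{2r+3}).\tag{3.1}$$

The leading coefficient in (3.1) is a polynomial in $\gamma'(0)$. It is nonzero in almost every direction, unless the range of $P(x)$ contains $T_x^{r+1}$. Consider a surface with osculating spaces of maximal dimension, on which (B2) holds. Short distances in almost every direction then exceed the $L^2$ distance for $p=2,3,4$, fall below it for $p=5,\dots,8$, and exceed it again for $p=9,\dots,13$.

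The weighted estimator has no such bias, and does not need Condition B.

**Theorem 2.** *Assume Condition A, and take $\mathcal U$ to be the interior of $\mathcal M$. For every compact set $\mathcal C$ of admissible pairs, and any choice of minimizers in (2.3),*

$$\sup_{p\ge d}\ \max_{(X_i,X_j)\in\mathcal C}|\hat d^{\,\rm w}_p(i,j)-d_g(X_i,X_j)|\to0\quad\text{in probability}.$$

**Remark 1.** Under Condition A, one could also recover $d$ by thresholding the local eigenvalues. Theorem 2 shows that no such decision is needed to estimate distances: one may keep all the local components.

## 4. A Bow Lemma in Every Dimension

Let $\gamma$ be a smooth unit-speed curve whose first $k$ derivatives are everywhere linearly independent. Orthonormalizing them gives the Frenet vectors $n_1,\dots,n_k$. For $l\le k$, the curvature $\kappa_l$ is the norm of the component of $n_l'$ orthogonal to $n_1,\dots,n_l$.

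When $d=1$, we have $r=p$ and $q=0$, and $P$ projects onto the span of $n_1,\dots,n_p$. The vectors $e_l=\Psi^Tn_l$ satisfy $e_l'=\Psi^Tn_l'$. These are the Frenet equations with $\kappa_p$ removed. The development is therefore *the curve $\gamma_p$ in $\mathbb R^p$ with curvatures $\kappa_1,\dots,\kappa_{p-1}$*, and $D_p$ is the length of its chord.

A smooth curve $z:[0,L]\to\mathbb R^p$ is called *convex* if every nonconstant affine function has at most $p$ zeros along it, counted with multiplicity. Its first $p$ derivatives are then linearly independent.

**Theorem 3.** *Let $p\ge2$, and let $z:[0,L]\to\mathbb R^p$ be a smooth unit-speed curve with positive curvatures $\kappa_1,\dots,\kappa_{p-1}$.*

*(I) Suppose that $z$ is convex. Let $\gamma$ be a smooth unit-speed curve of length $L$ in a Hilbert space, whose first $p-1$ derivatives are linearly independent and whose curvatures satisfy*

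$$\tilde\kappa_l=\kappa_l\quad(l\le p-2),\qquad\tilde\kappa_{p-1}\le\kappa_{p-1}.$$

*Then*

$$(-1)^p\big\{\|\gamma(L)-\gamma(0)\|-\|z(L)-z(0)\|\big\}\ge0,$$

*with equality if and only if $\gamma$ is congruent to $z$.*

*(II) The curve $z$ is convex whenever*

$$\int_0^L(\kappa_1^2+\cdots+\kappa_{p-1}^2)^{1/2}\,du<\pi.\tag{4.1}$$

No restriction is placed on the higher curvatures of $\gamma$. The classical lemma says that twisting a convex plane arc into space moves its ends apart. Theorem 3 says that twisting a convex space arc into a fourth dimension brings its ends closer, and that the effect reverses with each further dimension.

**Corollary 1.** *Let $d=1$ and $p\ge2$, and assume (B1). If the arc joining an admissible pair $x\ne y$ satisfies (4.1), then, for all indices up to $p$,*

$$D_2(x,y)<D_4(x,y)<\cdots\le\|x-y\|\le\cdots<D_3(x,y)<D_1(x,y)=d_g(x,y).$$

**Remark 2.** If $\mathcal M$ is an arc, the limiting distances are exactly the Euclidean distances on $\gamma_p$, which spans $\mathbb R^p$. Multidimensional scaling of these distances has rank $p$ and no residual, so it appears to confirm whichever dimension was supplied.

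## 5. Phase Variation and Clustering

Let $\mu$ be a real $C^\infty$ function with least period one that is not a trigonometric polynomial. Its shifts $x_\theta=\mu(\cdot-\theta)$ form a closed curve in $H$, on which (B1) holds for every $p$. With $\mu_k$ the Fourier coefficients of $\mu$, define the symmetric measure

$$\nu=\sum_{k\in\mathbb Z}(2\pi k)^2|\mu_k|^2\,\delta_{2\pi k}.$$

Let $\nu_p$ be its Gauss quadrature, the measure with $p$ atoms that has the same moments of orders $0,\dots,2p-1$. The measure $\nu$ is *determinate* if no other positive measure on $\mathbb R$ has all the same moments.

**Theorem 4.** *For the shift manifold above:*

*(I) For $|\theta|<1/2$,*

$$D_p(x_0,x_\theta)^2=\int\frac{2-2\cos(\omega\theta)}{\omega^2}\,d\nu_p(\omega).\tag{5.1}$$

*The same integral with respect to $\nu$ equals $\|x_0-x_\theta\|^2$.*

*(II) If $\nu$ is determinate, then $D_p(x_0,x_\theta)\to\|x_0-x_\theta\|$ as $p\to\infty$, for all $|\theta|<1/2$. This is the case when $\mu$ is real analytic.*

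*(III) If $\nu$ is indeterminate, then every interval $(0,a)$, with $0<a<1/2$, contains a set of shifts of positive measure at which $D_p(x_0,x_\theta)$ does not converge. This is the case when $\mu$ is constant on some interval.*

Part (III) is specific to infinite-dimensional data. In a Euclidean space, unfolding returns the Euclidean distance once $p$ reaches the ambient dimension.

The effect on clustering is already visible at $p=2$. With $\omega_0=\|\mu''\|/\|\mu'\|$, formula (5.1) becomes

$$D_2(x_0,x_\theta)=\frac{2\|\mu'\|}{\omega_0}\Big|\sin\frac{\omega_0\theta}{2}\Big|.$$

The manifold is wound around a circle, and shifts that differ by $\ell=2\pi/\omega_0$ are identified. For a narrow periodized Gaussian peak, $\ell$ is about $5.13$ standard deviations.

Suppose that $\ell<1/4$, and that two equally likely groups have shifts uniform on $(0,\ell)$ and $(\ell,2\ell)$. They occupy the two halves of an arc, so population two-means clustering on arc length separates them exactly. In contrast, the matrix of limiting distances $D_2(X_i,X_j)$ depends only on the shifts modulo $\ell$, and is therefore independent of the group labels.

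## 6. Discussion

Under our conditions, extra local components record how the manifold bends in the function space, and unweighted transport reproduces that bending in the unfolded path. The weights in (2.3) suppress this effect asymptotically.

Theorem 1 requires the smoothing errors to be small enough that the extra components are determined by the geometry. It does not cover components dominated by noise, tied eigenvalues in (B2), or $p<d$. For $d\ge2$, we prove the alternation only for short distances. In Theorem 4, the sample size tends to infinity before $p$ does. We have not studied the finite-sample performance of the weighted estimator.

## Supplementary Material

### Supplement A. Proofs of Theorems 1 and 2

Put

$$\epsilon_k=h+(\log n/K)^{1/2}+\sigma/h^k .$$

Condition A gives $\epsilon_1^2/h\to0$, and (B3) gives $\epsilon_s^2/h\to0$.

By the Arzelà–Ascoli theorem, the union of the shortest paths joining pairs in $\mathcal C$ is compact. Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of this union. All bounds below are uniform over $\mathcal K$. We repeatedly use the fact that $\|x-y\|/d_g(x,y)\to1$ uniformly on $\mathcal M$ as $\|x-y\|\to0$.

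For $X_i\in\mathcal K$, let $h_i=[K/\{nV_df_X(X_i)\}]^{1/d}$, where $V_d$ is the volume of the unit ball. For $X_j$ near $X_i$, put $u_{ij}=\exp_{X_i}^{-1}(X_j)/h_i$.

**Lemma 1.** *With probability tending to one, for all $X_i\in\mathcal K$, we have $\|u_{ij}\|\le2$ for $j\in\mathcal N_i$, and*

$$K^{-1}\sum_{j\in\mathcal N_i}g(u_{ij})=Eg(U)+O(\epsilon_1)$$

*for every monomial $g$ of degree at most $2r+2$.*

*Proof.* Given $X_i$, each $u_{ij}$ with $j\neq i$ has density $K\{1+O(h)\}/(nV_d)$ on the ball of radius two. For any deterministic $\rho\le2$, Bernstein's inequality gives, with probability $1-O(n^{-2})$,

$$K^{-1}\sum_jg(u_{ij})1\{\|u_{ij}\|\le\rho\}=V_d^{-1}\int_{\|u\|\le\rho}g(u)\,du+O(\epsilon_1),\tag{A.1}$$

with constants independent of $\rho$.

Take $g=1$ and $\rho=1\pm C\epsilon_1$, with $C$ large. The smaller ball contains fewer than $K$ points, and the larger contains more. Moreover, $\|\hat X_j-\hat X_i\|/h_i$ equals $\|u_{ij}\|+O(\epsilon_1)$ within the ball of radius two, and exceeds $3/2$ outside it. Hence, for some constant $C'$, the set $\mathcal N_i$ contains all points with $\|u_{ij}\|\le1-C'\epsilon_1$, and none with $\|u_{ij}\|>1+C'\epsilon_1$.

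By (A.1), the shell between these radii holds $O(K\epsilon_1)$ points. Applying (A.1) at the inner radius and taking a union bound over $i$ completes the proof. ∎

**Lemma 2.** *With probability tending to one, for all $X_i\in\mathcal K$,*

$$\|\hat\Phi_i\hat\Phi_i^T-P(X_i)\|=O(\epsilon_s).$$

*Under Condition A alone, the first $d$ eigenvalues of $\hat\Gamma_i$ are $h_i^2\{1+O(\epsilon_1)\}/(d+2)$, and the others are $O(h^2\epsilon_1^2)$.*

*Proof.* We use the theorem of Davis and Kahan (1970) in the following form. If a leading eigenspace is separated from the remaining spectrum by a gap $\delta$, a self-adjoint perturbation of norm $\eta\le\delta/4$ changes its projection by $O(\eta/\delta)$.

Fix $x=X_i$. Write $\hat\Gamma_i=WW^T$, where the columns of $W$ are the centered neighbors divided by $K^{1/2}$. Let the rows of $M$ be the monomials of degrees $1,\dots,r$, evaluated at the $u_{ij}$, centered, and divided by $K^{1/2}$. Define $M_+$ in the same way for degree $r+1$. Taylor's formula gives

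$$W=A\Delta M+h_i^{r+1}A_+M_++O(h^{r+2}+\sigma).\tag{A.2}$$

Here $A$ and $A_+$ contain the Taylor coefficients, and $\Delta$ is diagonal, with entry $h_i^k$ for a monomial of degree $k$. By (B1), $A:\mathbb R^{N_r}\to T_x^r$ has a bounded inverse. By Lemma 1, the matrices $MM^T$, $M_+M^T$ and $M_+M_+^T$ are within $O(\epsilon_1)$ of the corresponding covariances for $U$, the first of which is nonsingular.

Let $Q$ project onto the orthogonal complement of $T_x^r$. Then

$$W_1:=(I-Q)W=A\Delta\{M+O(\epsilon_r)\},\qquad W_2:=QW=O(h^r\epsilon_r).$$

Thus $W_1$ has rank $N_r$, with nonzero singular values at least $ch^r$. The projection onto its row space is $\Pi=M^T(MM^T)^{-1}M+O(\epsilon_r)$. Decompose

$$\hat\Gamma_i=W\Pi W^T+W_2(I-\Pi)W_2^T=:\Gamma_1+\Gamma_2.$$

The operator $\Gamma_1$ has rank $N_r$, and its nonzero eigenvalues are at least $c^2h^{2r}$. Its range is $\{w+W_2W_1^+w:w\in T_x^r\}$, where $W_1^+$ is the pseudoinverse. The projection $Q'$ onto its kernel therefore satisfies $Q'=Q+O(\epsilon_r)$.

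If $q=0$, the first claim follows from $\|\Gamma_2\|=O(h^{2r}\epsilon_r^2)$.

If $q>0$, then $W_2=h_i^{r+1}\{QA_+M_++O(\epsilon_{r+1})\}$. The matrix $M_+(I-\Pi)M_+^T$ is within $O(\epsilon_r)$ of the residual covariance of the monomials of degree $r+1$ in $U$. Hence

$$\hat\Gamma_i=\Gamma_1+h_i^{2r+2}Q'\Sigma(x)Q'+O(h^{2r+2}\epsilon_{r+1}).$$

The first two terms have orthogonal ranges. The leading $p$-dimensional eigenspace of their sum consists of the range of $\Gamma_1$ and the leading $q$-dimensional eigenspace of $Q'\Sigma(x)Q'$. By (B2), its gap is at least a constant times $h^{2r+2}$. Apply the Davis–Kahan theorem to this sum, and then to $Q'\Sigma(x)Q'=\Sigma(x)+O(\epsilon_r)$. This proves the first claim.

For the second claim, take $r=1$. By (A.2), $(d+2)h_i^{-2}\hat\Gamma_i$ is within $O(\epsilon_1)$ of the tangent projection. All eigenvalues after the $d$th are at most $\|\Gamma_2\|=O(h^2\epsilon_1^2)$. ∎

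**Lemma 3.** *Join the true curves $X_{i_0},\dots,X_{i_m}$ along the graph path by shortest paths in $\mathcal M$. With probability tending to one, uniformly over $(X_i,X_j)\in\mathcal C$, there are $m=O(1/h)$ pieces, each of length $O(h)$. The resulting path lies in $\mathcal K$, and its development has span $D_p(X_i,X_j)+o(1)$.*

*Proof.* We begin with the usual argument for Isomap. Small geodesic balls of radius $\rho$ have probability of order $\rho^d$. By Bernstein's inequality and $\sigma=o(h)$, the following hold with probability tending to one:

- adjacent vertices are at geodesic distance $O(h)$;
- vertices at geodesic distance at most $ch$ are adjacent, for some $c>0$;
- every point of $\mathcal M$ is within $O\{(\log n/n)^{1/d}\}=o(h)$ of a sample point.

Cut the shortest path from $X_i$ to $X_j$ into $O(1/h)$ pieces of length at most $ch/2$, and replace the cut points by their nearest sample points. This gives a path in $G$ of length at most $d_g(X_i,X_j)+o(1)$.

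On the chosen graph path, vertices two steps apart are not adjacent, by the triangle inequality and the rule for ties. Any two consecutive edges thus have total length at least $ch/2$, so $m=O(1/h)$. Since $m\sigma\to0$, the path in the statement has length $d_g(X_i,X_j)+o(1)$.

By compactness of $\mathcal C$, it remains to consider paths $\gamma_n$ whose endpoints converge to some $(x,y)\in\mathcal C$ and whose lengths converge to $d_g(x,y)$. Parametrize them on $[0,1]$ with constant speed. By the Arzelà–Ascoli theorem and uniqueness, they converge uniformly to the shortest path $\gamma$ from $x$ to $y$, so they eventually lie in $\mathcal K$. Their derivatives converge weakly in $L^2([0,1];H)$. The norms of the derivatives also converge, so the convergence is strong.

It follows that $(P\circ\gamma_n)'\to(P\circ\gamma)'$ in $L^1$. With convergent initial frames, Gronwall's inequality gives $\Psi_n\to\Psi$ uniformly, and the spans converge to $D_p(x,y)$. The same argument applied to the shortest paths themselves shows that $D_p$ is continuous on $\mathcal C$. ∎

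*Proof of Theorem 1(I).* Work on the events of Lemmas 2 and 3, and put $\epsilon=\epsilon_s$. Let $\Psi_k$ and $z_k$ be the parallel frame and the development at the $k$th vertex of the path in Lemma 3. Then

$$\Psi_k-\Psi_{k-1}=O(h),\qquad I-\Psi_k^T\Psi_{k-1}=\int(\Psi_k-\Psi)^T\Psi'=O(h^2),$$

where the integral is over the $k$th piece.

Expression (2.2) does not depend on the orthonormal bases chosen for the estimated spaces. With $\hat P_k=\hat\Phi_{i_k}\hat\Phi_{i_k}^T$, choose

$$\hat\Psi_k=\hat P_k\Psi_k(\Psi_k^T\hat P_k\Psi_k)^{-1/2}.$$

Since $(I-\hat P_k)\Psi_k=O(\epsilon)$, we have $\Psi_k^T\hat P_k\Psi_k=I+O(\epsilon^2)$. Therefore $\hat\Psi_k-\Psi_k=O(\epsilon)$ and $\Psi_k^T(\hat\Psi_k-\Psi_k)=O(\epsilon^2)$. Using $h\le\epsilon$, $\sigma\le h\epsilon$ and $\gamma'=\Psi z'$, we obtain

$$\hat\Psi_k^T\hat\Psi_{k-1}=I+O(\epsilon^2),\qquad\hat X_{i_k}-\hat X_{i_{k-1}}=\hat\Psi_k(z_k-z_{k-1})+O(h\epsilon).\tag{A.3}$$

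The alignment matrix is the orthogonal polar factor of $\hat\Psi_k^T\hat\Psi_{k-1}$, so it equals $I+O(\epsilon^2)$. Any product of at most $m$ such orthogonal matrices is $I+O(m\epsilon^2)$. The second relation in (A.3) gives $v_k=z_k-z_{k-1}+O(h\epsilon)$, with or without rescaling. Hence the vector in (2.2) is

$$z_m-z_0+O(mh\epsilon+m^2h\epsilon^2)=z_m-z_0+O(\epsilon^2/h).$$

The reversed path has the same span. Lemma 3 completes the proof. ∎

*Proof of Theorem 1(II).* The development of a unit-speed geodesic has unit speed and satisfies $z''=\Psi^T\gamma''$. Thus $D_p\le d_g$, with equality exactly when $P\gamma''$ vanishes along the path. This always happens when $p=d$.

Let $p>d$. A geodesic with initial velocity $v$ has $\gamma''(0)=2B_2(v)$. The polynomial $v\mapsto P(x)B_2(v)$ is not identically zero. For $r\ge2$, this follows from (B1). For $r=1$, the leading eigenfunction of $\Sigma(x)$ has a positive eigenvalue, so it is not orthogonal to all values of $B_2$. The zeros of this polynomial form a null set, and so does their image under $\exp_x$. ∎

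*Proof of Theorem 1(III).* For $k\le r$, the derivative $\gamma^{(k)}$ lies in the range of $P$, whereas the range of $\Psi'$ is orthogonal to it. Differentiating $\gamma'=\Psi z'$ repeatedly gives

$$\gamma^{(k)}=\Psi z^{(k)}\quad(1\le k\le r),\qquad\gamma^{(r+1)}=\Psi z^{(r+1)}+\eta,$$

where $\eta=(I-P)\gamma^{(r+1)}$.

Let $g(u,t)=\langle\gamma'(u),\gamma'(t)\rangle-\langle z'(u),z'(t)\rangle$, and let $g_{ab}$ be the restriction of $\partial_u^a\partial_t^bg$ to the diagonal. Then $g_{ab}=0$ for $a\le r$ and $b\le r-1$, while $g_{rr}=\|\eta\|^2$. Also, $g_{ab}'=g_{a+1,b}+g_{a,b+1}$. Hence, if all terms of total order $k-1$ vanish identically, those of order $k$ are equal up to alternating signs.

By induction, all terms of order below $2r$ vanish, and $g_{ab}=(-1)^{r-b}\|\eta\|^2$ when $a+b=2r$. Taylor's formula on $[0,L]^2$ gives

$$g(u,t)=(-1)^r\|\eta(0)\|^2\frac{(u-t)^{2r}}{(2r)!}+O(L^{2r+1}).$$

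The integral of $g$ over this square is $\|x-y\|^2-D_p(x,y)^2$, which proves (3.1). ∎

*Proof of Theorem 2.* Apply the preceding construction with working dimension $d$ and $\epsilon=\epsilon_1$. It gives frames $\hat\Psi_k$ with $d$ columns satisfying (A.3), and $\|z_m-z_0\|=d_g(X_i,X_j)+o(1)$.

Now take any $p\ge d$. At each vertex, rotate the first $d$ coordinates so that the first $d$ columns of $\hat\Phi_{i_k}$ become $\hat\Psi_k$. Divide the weight matrix by $h_{i_k}/(d+2)^{1/2}$. Neither operation changes the estimator. By Lemma 2, the weight matrix becomes $\operatorname{diag}(I+S_k,T_k)$, where $S_k$ is symmetric and $\|S_k\|+\|T_k\|=O(\epsilon)$.

A minimizer $R$ of (2.3) on the $k$th edge maximizes $\operatorname{tr}(R^TM)$, where now

$$M=\operatorname{diag}(I+S_k,T_k)\,\hat\Phi_{i_k}^T\hat\Phi_{i_{k-1}}\operatorname{diag}(I+S_{k-1},T_{k-1}).$$

Consequently, $S=MR^T$ is symmetric and positive semidefinite. The off-diagonal blocks of $\hat\Phi_{i_k}^T\hat\Phi_{i_{k-1}}$ are $O(\epsilon)$, because $\hat\Psi_k-\hat\Psi_{k-1}=O(\epsilon)$. Together with (A.3), this gives

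$$M=\operatorname{diag}(A_0,0)+O(\epsilon^2),\qquad A_0=I+S_k+S_{k-1}\succeq I/2,$$

with constants independent of $p$.

Let $\iota:\mathbb R^d\to\mathbb R^p$ be the inclusion of the first $d$ coordinates. Then

$$SR\iota=M\iota=\iota A_0+O(\epsilon^2),\qquad S\iota=RM^T\iota=R\iota A_0+O(\epsilon^2).$$

Thus $Z=R\iota-\iota$ satisfies $SZ+ZA_0=O(\epsilon^2)$. These matrices have $d$ columns, so taking the Frobenius inner product with $Z$ gives $\|Z\|_{\rm F}=O(\epsilon^2)$, uniformly in $p$.

Any product of the alignment matrices along the path therefore sends $\iota$ to $\iota+O(m\epsilon^2)$. By (A.3), $v_k=\iota(z_k-z_{k-1})+O(h\epsilon)$, with or without rescaling. The vector in (2.2) is then $\iota(z_m-z_0)+O(\epsilon^2/h)$. The same holds for the reversed path. ∎

### Supplement B. Proofs of Theorem 3 and Corollary 1

Let $e_1,\dots,e_p$ be the Frenet frame of $z$. It satisfies $e_l'=-\kappa_{l-1}e_{l-1}+\kappa_le_{l+1}$, with the convention $\kappa_0=\kappa_p=0$.

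*Proof of Theorem 3(I).* Put $c=z(L)-z(0)$, and define

$$\alpha(u)=\langle z(L)-z(u),e_p(u)\rangle,\qquad\beta(u)=\langle z(0)-z(u),e_p(u)\rangle .$$

*Step 1: a monotone ratio.* The function $t\mapsto\langle z(t)-z(u),e_p(u)\rangle$ has a zero of order $p$ at $u$, with $p$th derivative $\kappa_1\cdots\kappa_{p-1}>0$. By convexity, it has no other zero. Hence $\alpha>0$ on $[0,L)$ and $(-1)^p\beta>0$ on $(0,L]$. In particular, $c\ne0$. The ratio $\rho=(-1)^p\beta/\alpha$ satisfies $\rho(0)=0$ and $\rho(u)\to\infty$ as $u\to L$.

Suppose that $\rho'(u)=0$ at some $u\in(0,L)$. We have

$$\alpha'=-\kappa_{p-1}\langle z(L)-z(u),e_{p-1}\rangle,\qquad\beta'=-\kappa_{p-1}\langle z(0)-z(u),e_{p-1}\rangle .$$

The projections of $z(L)-z(u)$ and $z(0)-z(u)$ onto the plane of $e_{p-1}(u)$ and $e_p(u)$ are then linearly dependent. Choose a unit vector $\xi$ in this plane orthogonal to both. The function $t\mapsto\langle z(t)-z(u),\xi\rangle$ vanishes at $0$, at $L$, and to order at least $p-1$ at $u$. This contradicts convexity. Therefore $\rho'>0$ on $(0,L)$.

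*Step 2: a formula for the chord of $\gamma$.* Let $n_1,\dots,n_{p-1}$ be the Frenet vectors of $\gamma$, and define

$$n_p=\frac{n_{p-1}'+\kappa_{p-2}n_{p-2}}{\kappa_{p-1}},\qquad b=n_p'+\kappa_{p-1}n_{p-1},\qquad F=\sum_{l=1}^pn_le_l^T .$$

The vector $n_p$ is orthogonal to the earlier ones, and has norm $\tilde\kappa_{p-1}/\kappa_{p-1}\le1$. The $n_l$ obey the same differential equations as the $e_l$, apart from the extra term $b$ in $n_p'$. Hence $F'=be_p^T$ and $Fz'=\gamma'$.

Put $V=Fc$. Since $\langle c,e_p\rangle=\alpha-\beta$,

$$V'=(\alpha-\beta)b,\qquad\|V\|^2=\|c\|^2-(1-\|n_p\|^2)(\alpha-\beta)^2\le\|c\|^2.\tag{B.1}$$

The function $\gamma(u)+F(u)\{z(0)-z(u)\}$ has derivative $\beta b$, and runs from $\gamma(0)$ to $\gamma(L)-V(L)$. With $\tau=\beta/(\beta-\alpha)$, which is defined except at one point at most, we obtain

$$\gamma(L)-\gamma(0)=V(L)-\int_0^L\tau V'\,du,\qquad\tau(0)=0,\quad\tau(L)=1.\tag{B.2}$$

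Geometrically, $z(0)+\tau(u)c$ is the point where the osculating hyperplane at $u$ meets the line through the ends of $z$.

*Step 3: odd $p$.* Here $\tau=\rho/(1+\rho)$, so $\tau'>0$ on $(0,L)$. Integrating (B.2) by parts gives

$$\gamma(L)-\gamma(0)=\int_0^LV\tau'\,du .$$

This is an average of vectors of norm at most $\|c\|$, which proves the inequality.

*Step 4: even $p$.* Here $\tau=\rho/(\rho-1)$ has one simple pole, at the point $u_*$ where $\alpha=\beta$. Elsewhere in $(0,L)$, $\tau'<0$. Put $V_*=V(u_*)$. By (B.1), $\|V_*\|=\|c\|$ and $V(u)-V_*=O\{(u-u_*)^2\}$.

Integrate (B.2) by parts on each side of $u_*$, using the primitive $V-V_*$. The boundary terms at $u_*$ vanish, and

$$\gamma(L)-\gamma(0)=V_*+\int_0^L(V_*-V)|\tau'|\,du .$$

Consequently,

$$\langle\gamma(L)-\gamma(0),V_*\rangle=\|c\|^2+\int_0^L\big(\|c\|^2-\langle V,V_*\rangle\big)|\tau'|\,du\ge\|c\|^2,$$

and the Cauchy–Schwarz inequality gives the result.

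*Step 5: equality.* In either case, equality forces $V$ to be constant, with norm $\|c\|$. Since $\alpha-\beta$ has at most one zero, (B.1) gives $b=0$ and $\|n_p\|=1$. Thus $F$ is a constant isometry, and $\gamma'=Fz'$ shows that the curves are congruent. The converse is immediate. ∎

*Proof of Theorem 3(II).* The orthogonal matrix $Y=(e_1,\dots,e_p)$ satisfies $Y'=Y\Omega$, where $\Omega$ is the skew-symmetric Frenet matrix. The nonzero singular values of $\Omega$ occur in pairs, so $\|\Omega\|^2\le\|\Omega\|_{\rm F}^2/2=\sum_l\kappa_l^2$.

Choose $u_0$ to bisect the integral in (4.1), and choose coordinates with $Y(u_0)=I$. For every unit vector $\xi$, the point $Y(u)\xi$ is at spherical distance less than $\pi/2$ from $\xi$. Hence $\xi^TY(u)\xi>0$, and every leading principal minor of $Y(u)$ is nonzero.

The matrix $(z',\dots,z^{(p)})$ equals $Y$ times an upper triangular matrix with positive diagonal. Its leading principal minors are therefore also nonzero. They are the Wronskians of $(1,z_1,\dots,z_k)$, for $k=1,\dots,p$, where the $z_l$ are the coordinates of $z$. By Pólya's criterion (Karlin and Studden (1966), Chapter XI), if these Wronskians never vanish, every nontrivial linear combination of $1,z_1,\dots,z_p$ has at most $p$ zeros, counted with multiplicity. ∎

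*Proof of Corollary 1.* Condition (4.1) makes $\gamma_k$ convex for each $2\le k\le p$. Apply Theorem 3(I) with $z=\gamma_k$, comparing it first with the original arc and then, if $k+2\le p$, with $\gamma_{k+2}$. The second comparison is strict, because $\gamma_{k+2}$ lies in no affine space of dimension $k$. For $k=1$, a chord is no longer than its arc, with equality only for a segment. ∎

### Supplement C. Proof of Theorem 4

*Part (I).* Consider the real Hilbert space of complex functions $g\in L^2(\nu_p)$ with $g(-\omega)=\overline{g(\omega)}$. It has dimension $p$, because $\nu_p$ is symmetric. In this space, let $z(\theta)$ be the function $\omega\mapsto\int_0^\theta e^{i\omega t}dt$. For $1\le k,l\le p$,

$$\langle z^{(k)},z^{(l)}\rangle=\int(i\omega)^{k-1}(-i\omega)^{l-1}\,d\nu_p=\langle\partial_\theta^kx_\theta,\partial_\theta^lx_\theta\rangle,$$

by exactness of the quadrature and Parseval's identity. This Gram matrix is nonsingular, because $\nu$ has infinite support. It determines the speed and the first $p-1$ curvatures. Thus $z$ is congruent to the development, and computing $\|z(\theta)-z(0)\|^2$ gives (5.1). The formula for $\|x_0-x_\theta\|^2$ is Parseval's identity.

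*Part (II).* Each moment of $\nu_p$ eventually equals that of $\nu$. If $\nu$ is determinate, the method of moments gives $\nu_p\to\nu$ weakly. The integrand in (5.1) is bounded and continuous, so the integrals converge. If $\mu$ is analytic, then $\nu$ has a finite exponential moment and is determinate.

*Part (III).* Let $\pi_k$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. We use two theorems of M. Riesz (Akhiezer (1965), Sections 2.3 and 2.4). If $\nu$ is determinate, the polynomials are dense in $L^2(\nu)$. If $\nu$ is indeterminate, then for every $\delta>0$ there is a constant $C_\delta$ such that

$$\sum_{k\ge0}|\pi_k(\zeta)|^2\le C_\delta e^{\delta|\zeta|},\qquad\zeta\in\mathbb C.\tag{C.1}$$

By symmetry, the recurrence is $\omega\pi_k=a_k\pi_{k+1}+a_{k-1}\pi_{k-1}$, with $a_{-1}=0$. For $\lambda>0$, write $\pi_k(i\lambda)=i^kb_k$, where $b_k$ is real. Then $\lambda b_k=a_kb_{k+1}-a_{k-1}b_{k-1}$. Multiplying by $b_k$ and summing gives

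$$a_pb_pb_{p+1}=\lambda\sum_{k=0}^pb_k^2.\tag{C.2}$$

Let $\chi_k(\zeta)=\int\{\pi_k(\zeta)-\pi_k(\omega)\}(\zeta-\omega)^{-1}d\nu(\omega)$. The atoms of $\nu_p$ are the zeros of $\pi_p$, so exactness of the quadrature gives $\int(\zeta-\omega)^{-1}d\nu_p=\chi_p(\zeta)/\pi_p(\zeta)$. The recurrence gives $a_p(\pi_p\chi_{p+1}-\pi_{p+1}\chi_p)=1$. Therefore

$$\int\frac{d(\nu_{p+1}-\nu_p)(\omega)}{\zeta-\omega}=\frac1{a_p\pi_p(\zeta)\pi_{p+1}(\zeta)}.\tag{C.3}$$

Let $G_p(\theta)$ be the right-hand side of (5.1), now for all $\theta\ge0$. It satisfies $0\le G_p(\theta)\le\|\mu'\|^2\theta^2$, and its Laplace transform is $(2/\lambda)\int(\lambda^2+\omega^2)^{-1}d\nu_p$. Taking $\zeta=i\lambda$ in (C.3), and using symmetry and (C.2), we obtain

$$\int_0^\infty e^{-\lambda\theta}\{G_{p+1}(\theta)-G_p(\theta)\}\,d\theta=\frac{2(-1)^p}{\lambda^3\sum_{k=0}^p|\pi_k(i\lambda)|^2}.\tag{C.4}$$

Suppose that $\nu$ is indeterminate and that $G_p$ converges almost everywhere on $(0,a)$. Fix $\lambda\ge1$ and let $p\to\infty$. By dominated convergence on $(0,a)$, the absolute value of the left-hand side of (C.4) has upper limit at most

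$$\|\mu'\|^2\int_a^\infty\theta^2e^{-\lambda\theta}d\theta\le Ce^{-a\lambda}.$$

By (C.1) with $\delta=a/2$, the absolute value of the right-hand side is at least $c\lambda^{-3}e^{-a\lambda/2}$, for every $p$. These bounds are incompatible for large $\lambda$.

Finally, suppose that $\mu$ is constant on an interval. By Parseval's identity, multiplying the Fourier coefficients of $\mu'$ by $g(2\pi k)$ defines an isometry from $L^2(\nu)$ into complex $L^2([0,1])$. It sends polynomials to combinations of $\mu',\mu'',\dots$, all of which vanish on that interval. It sends $e^{-i\omega\theta}$ to $\mu'(\cdot-\theta)$, which does not vanish there for a suitable $\theta$. The polynomials are therefore not dense, and $\nu$ is indeterminate. ∎
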